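# A Short Proof of the Variance-Adaptive Regret Bound for Probabilistic Maximum Coverage Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract—**Liu, Zuo, Xie, Joe-Wong and Lui bounded the approximation regret of the VACUCB algorithm for probabilistic maximum coverage (PMC) bandits with Bernoulli outcomes and semi-bandit, probabilistic or cascading feedback. We give a short proof of their theorem for the same algorithm and setting. First, we clip the over-estimation of each arm at one threshold that grows with the arm's mean. Next, we sum the clipped errors with one integral. The only result quoted without proof is the classical Bernstein inequality. The argument also gives a stronger bound: the leading term loses its factor $\log^2K$, where $K$ is the number of nodes selected per round.

## I. INTRODUCTION

In the PMC problem, a decision maker selects at most $K$ nodes on the left side of a bipartite graph $G=(L,V,E)$. Each edge leaving a selected node succeeds with some probability, and a target $v\in V$ pays its weight if a successful edge reaches it. In the bandit version [2], the probabilities are unknown and are learned over $T$ rounds.

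### A. PMC Bandit with General Feedback

Liu et al. [1] introduced the PMC-G model, in which the set of observed arms may be random. Their main theorem bounds the regret of the variance-adaptive algorithm VACUCB by

$$
O\Bigg(\sum_{i\in[m]}\Big(\frac{|V|}{\Delta_i^{\min}}+\log^2\frac{K}{\Delta_i^{\min}}\Big)\log^2K\,\log T\Bigg). \tag{$*$}
$$

Here $m$ is the number of base arms and $\Delta_i^{\min}$ is the gap of arm $i$. The theorem rests on a sensitivity lemma [1, Lemma 1] that is stated for semi-bandit, probabilistic and cascading feedback.

Their proof splits the estimation error into a variance-weighted $\ell_2$ part and an $\ell_1$ part. Each part then needs a cascade of events and a dyadic grouping of observation probabilities. The shortest earlier route that we know combines the refined analysis of [5] with a conditioning argument of [6], which removes the grouping. That route still uses the $\ell_2$/$\ell_1$ split, and it keeps a logarithmic batch-size factor.

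### B. Our Contributions

**(1) Simpler Proof:** We avoid the split. Imagine scanning the edges into a target until the first success. The scan sees at most one success and at most $K$ edges. Consequently, errors of size $\varepsilon(\mu_i+1/K)$ in the arm means $\mu_i$ raise the reward by at most $4\varepsilon|V|$. For suitable $\varepsilon$ they account for at most half of a gap, and the remaining error can be summed one arm at a time.

**(2) Stronger Bound:** For the same three feedback models and any $(\alpha,\beta)$-approximation oracle, the proof gives regret

$$
O\Bigg(\sum_{i:\,\Delta_i^{\min}<\infty}\Big(\frac{|V|}{\Delta_i^{\min}}+\log K\Big)\log T+m\Bigg).
$$

This answers the question in [1, Section VII] of whether the $\log^2K$ dependence can be reduced.

The proof uses reverse amortization from [3] and the conditioning argument from [6]. Its threshold has close relatives in reinforcement learning [13], [14]. Section VI gives the details.

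## II. SYSTEM MODEL

We write the model of [1] in a notation that covers its three applications at once.

**Arms and rewards.** There are $m$ base arms. Their outcome vectors $X_1,X_2,\ldots\in\{0,1\}^m$ are i.i.d. with unknown mean $\mu$. An action $S$, from a finite set $\mathcal S$, gives each target $v\in V$ an ordered list $S_v$ of at most $K$ *covering arms*. No arm occurs twice in one action. When $S$ is a set of at most $K$ nodes of $L$, the list $S_v$ consists of the edges from $S$ to $v$, in any fixed order.

The weight of $v$ is either a known constant in $[0,1]$ or the mean of a separate *weight arm*, also called $v$. Covering arms are mutually independent and are independent of the weight arms. Weight arms may depend on each other. Under a mean vector $x\in[0,1]^m$, the expected reward is

$$
r(S;x)=\sum_{v\in V}x_v\,c_v(S;x),\qquad c_v(S;x)=1-\prod_{i\in S_v}(1-x_i), \tag{1}
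$$

where $x_v$ stands for the known constant if $v$ has no weight arm.

**Regret.** Let $\alpha,\beta\in(0,1]$. On input $x$, an $(\alpha,\beta)$-approximation oracle returns an action $S$. With probability at least $\beta$ it *succeeds*, meaning that $r(S;x)\ge\alpha\max_{S'}r(S';x)$. Let $S^*$ maximize $r(\cdot;\mu)$, and let $S_t$ be the action of round $t$. The regret is

$$
Reg(T)=T\alpha\beta\,r(S^*;\mu)-\mathbb E\sum_{t=1}^T r(S_t;\mu). \tag{2}
$$

**Feedback.** After playing $S_t$, the agent sees the outcomes of a random set of arms $\tau_t\sim D_{\rm obs}(S_t,X_t)$. Let $p_i^S$ be the probability that arm $i$ is observed when $S$ is played. We compare it with the probability that a scan stopping at the first success reaches $i$:

$$
q_i(S;x)=\begin{cases}\prod_{j\text{ before }i\text{ in }S_v}(1-x_j)&\text{if }i\in S_v,\\ c_v(S;x)&\text{if }i\text{ is the weight arm of }v,\\ 0&\text{otherwise.}\end{cases} \tag{3}
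$$

**Condition 1.** For every action $S$ and arm $i$:

(a) when $S$ is played, the event that $i$ is observed is independent of the outcome of $i$;

(b) $p_i^S\ge q_i(S;\mu)$.

All three feedback models of [1] satisfy this condition, as Section V verifies.

## III. ALGORITHM DESIGN

We analyze VACUCB [1, Algorithm 1] unchanged. Let $T_{t,i}$ be the number of observations of arm $i$ in the first $t$ rounds. Let $\hat\mu_{t,i}$ and $\hat V_{t,i}$ be their empirical mean and variance, both initially zero. Since outcomes are binary, $\hat V_{t,i}=\hat\mu_{t,i}(1-\hat\mu_{t,i})$.

**Algorithm 1 (VACUCB).** In each round $t=1,\dots,T$:

1. For every arm $i$, set $\bar\mu_{t,i}=\min\{\hat\mu_{t-1,i}+\rho_{t,i},1\}$, where
$$
\rho_{t,i}=\sqrt{\frac{6\hat V_{t-1,i}\log t}{T_{t-1,i}}}+\frac{9\log t}{T_{t-1,i}}, \tag{4}
$$
and $\rho_{t,i}=\infty$ if $T_{t-1,i}=0$.
2. Play the action $S_t$ that the oracle returns on input $\bar\mu_t$.
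3. Update the statistics of the arms in $\tau_t$.

## IV. THEORETICAL ANALYSIS

This section states the bound, derives it from three short lemmas, and compares it with $(*)$. Logarithms are natural, and $a_+=\max\{a,0\}$.

### A. Main Result

**Definition 1 (Suboptimality Gap).** Let $\Delta_S=(\alpha r(S^*;\mu)-r(S;\mu))_+$. Let $\Delta_i^{\min}$ be the least positive $\Delta_S$ among actions with $p_i^S>0$, or $\infty$ if there is none. Put $I=\{i:\Delta_i^{\min}<\infty\}$. Note that $\Delta_i^{\min}\le|V|$ for $i\in I$.

**Theorem 1.** *Consider a PMC-G instance with semi-bandit, probabilistic or cascading feedback, or with any other feedback satisfying Condition 1. For all $K,T\ge1$, VACUCB with an $(\alpha,\beta)$-approximation oracle satisfies*

$$
Reg(T)\le120\sum_{i\in I}\Big(\frac{11|V|}{\Delta_i^{\min}}+\log K\Big)\log T+16m. \tag{5}
$$

### B. Analysis

The first lemma bounds a change in reward linearly and limits the total size of the coefficients.

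**Lemma 1 (Reward sensitivity).** *For every action $S$ and all $x,y\in[0,1]^m$,*

$$
r(S;y)-r(S;x)\le\sum_i q_i(S;x)\,(y_i-x_i)_+, \tag{6}
$$

$$
\sum_i q_i(S;x)\Big(x_i+\frac1K\Big)\le4|V|. \tag{7}
$$

The proof is in Section VIII-B.

Call arm $i$ *nice* in round $t$ if $|\hat\mu_{t-1,i}-\mu_i|\le\rho_{t,i}$. A nice arm has $\bar\mu_{t,i}\ge\mu_i$. Define the over-estimation $\delta_{t,i}\in[0,1]$ to be $\bar\mu_{t,i}-\mu_i$ if $i$ is nice, and $0$ otherwise.

**Lemma 2 (Arm-level over-estimation).** *Arm $i$ is nice in round $t$ with probability at least $1-2t^{-2}$. Moreover, it always holds that*

$$
T_{t-1,i}\,\delta_{t,i}^2\le60\,(\mu_i+\delta_{t,i})\log t. \tag{8}
$$

The proof is in Section VIII-C.

Guided by (7), we give each arm $i\in I$ the threshold

$$
\theta_i=\frac{\Delta_i^{\min}}{8|V|}\Big(\mu_i+\frac1K\Big)\in(0,1). \tag{9}
$$

The next lemma charges an arm only when it is observed, and only for the error above its threshold.

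**Lemma 3 (Regret decomposition).**

$$
Reg(T)\le2\sum_{i\in I}\mathbb E\sum_{t\le T:\ i\in\tau_t}(\delta_{t,i}-\theta_i)_+\;+\;14m. \tag{10}
$$

The proof is in Section VIII-D.

*Proof of Theorem 1.* Fix $i\in I$. For $z>0$, let $N(z)$ count the rounds $t\le T$ with $i\in\tau_t$ and $\delta_{t,i}>z$. By (8), each such round has $T_{t-1,i}\le60(\mu_i/z^2+1/z)\log T$. The counter increases at every observation, so

$$
N(z)\le1+60\Big(\frac{\mu_i}{z^2}+\frac1z\Big)\log T.
$$

Integrating gives

$$
\sum_{t\le T:\ i\in\tau_t}(\delta_{t,i}-\theta_i)_+=\int_{\theta_i}^1N(z)\,dz\le1+60\Big(\frac{\mu_i}{\theta_i}+\log\frac1{\theta_i}\Big)\log T.
$$

Put $g=8|V|/\Delta_i^{\min}$. By (9), $\mu_i/\theta_i\le g$ and $1/\theta_i\le Kg$. Since $\log g\le g/e\le3g/8$, the last bracket is at most $11|V|/\Delta_i^{\min}+\log K$. Substituting into (10) proves (5). ■

### C. Discussions

**Comparison with $(*)$.** The bound $(*)$ is meaningful for $K,T\ge2$. For $i\in I$ we have $|V|/\Delta_i^{\min}\ge1$, and hence

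$$
\frac{11|V|}{\Delta_i^{\min}}+\log K=O\Big(\frac{|V|}{\Delta_i^{\min}}\log^2K\Big).
$$

So Theorem 1 implies $(*)$, whose $O(\cdot)$ also hides a $T$-independent term of order $m\Delta_{\max}$ [1, Lemma 3]. Here $\Delta_{\max}=\max_S\Delta_S$.

We lose nothing on that term either. In (11) below, $F_t$ is an integer and the left side is at most $\Delta_{\max}$, so $4F_t$ may be replaced by $\min\{4,\Delta_{\max}\}F_t$. This replaces $16m$ in (5) by $2|I|+\frac{\pi^2}{3}m\min\{4,\Delta_{\max}\}$.

**Other feedback functions.** Some link between feedback and reward is necessary. Revealing every selected arm with a tiny positive probability leaves the gaps unchanged but delays learning arbitrarily. The link used in [1] is its Lemma 1, whose case $\zeta=0$ reads

$$
r(S;\mu+h)-r(S;\mu)\le\sum_ip_i^Sh_i\qquad\text{for }h\ge0,\ \mu+h\in[0,1]^m. \tag{b$'$}
$$

Theorem 1 remains true with (b′) in place of Condition 1(b); see Section VIII-E. It therefore covers every feedback function that satisfies Condition 1(a) and the conclusion of that lemma.

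## V. APPLICATIONS FOR PMC-G

We check Condition 1 for the three applications of [1]. A covering arm on no list is never observed and has $q_i=0$, so only listed arms and weight arms need attention.

### A. Mobile Crowdsensing

The feedback is semi-bandit. The weights are known, and every edge leaving a selected node is observed. The observed set is determined by $S$, which gives (a). Every listed arm has $p_i^S=1$, which gives (b).

### B. Online Content Delivery

The feedback is probabilistic. Edges are observed as above, and the weight arm $v$ is observed exactly when some edge in $S_v$ succeeds. This event depends only on covering arms, which gives (a). Its probability is $c_v(S;\mu)=q_v(S;\mu)$, which gives (b).

### C. Dynamic Channel Allocation

The feedback is cascading. All weights equal $1$, and at most $K$ channels are divided into disjoint lists. A listed channel is observed exactly when all its predecessors fail. This event is independent of the channel's own outcome and has probability $q_i(S;\mu)$, which gives (a) and (b).

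## VI. RELATED WORK

The PMC bandit originates in [2], and confidence radii of the form (4) come from Audibert, Munos and Szepesvári [9]. Merlis and Mannor [4] applied such radii to PMC with semi-bandit feedback. Using the event cascades of [7], [8], they obtained a $\log^2K$ factor, which they suspected was an artefact of the proof. Liu et al. [1] obtained the same factor for PMC-G.

For general rewards satisfying a variance-modulated smoothness condition, [5] reduced the factor to one logarithm of the batch size. That paper also removes the batch size from the leading term, but with a different algorithm, for independent arms without probabilistic triggering.

Two steps of Lemma 3 are borrowed. Absorbing small errors into half of the gap is the *reverse amortization* of Wang and Chen [3]. Exchanging $p_i^{S_t}$ for the event $i\in\tau_t$ under the expectation is the *triggering probability equivalence* of [6]. The telescoping identity in Lemma 1 is standard and appears in [1, Eq. (9)]. The first claim of Lemma 2 is a Bernoulli case of the empirical Bernstein inequality [9], which we rederive.

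The threshold (9) also has precedents. In their gap-free analysis of cascading bandits, Vial et al. [10] offset the number of examined items against their means and identify $1/K$ as the critical scale. In reinforcement learning, clipping was introduced in [11] and extended to general thresholds in [12]. Thresholds proportional to variance appear in [13], and with a floor of one over the horizon in [14].

Our contribution is to pair the bound (7) with the threshold (9) and the inverted confidence bound (8). This replaces variance-modulated smoothness in the analysis of PMC-G.

## VII. CONCLUSION

For PMC bandits with semi-bandit, probabilistic or cascading feedback, the regret bound of VACUCB follows from a telescoping product, Bernstein's inequality and one integral. The resulting leading term has no factor depending on $K$. We do not address whether the additive $\log K$ in (5) is necessary.

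## VIII. APPENDIX

### A. Facts

**Bernstein's inequality** (see [15, Chapter 2]). If $\hat\mu$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$, then for every $u>0$,

$$
\Pr\big[|\hat\mu-\mu|\ge u\big]\le2\exp\Big(-\frac{nu^2}{2\sigma^2+2u/3}\Big).
$$

### B. Proof of Lemma 1

Fix $v$, number its list $1,\dots,k$, and omit $S$ from the notation. Changing one coordinate at a time gives

$$
y_vc_v(y)-x_vc_v(x)=(y_v-x_v)\,c_v(x)+y_v\sum_{i=1}^k(y_i-x_i)\prod_{j<i}(1-x_j)\prod_{j>i}(1-y_j).
$$

The first term vanishes if the weight is known. For every arm $i$, the coefficient of $y_i-x_i$ lies in $[0,q_i(x)]$. Summing over $v$ proves (6).

For (7), telescoping gives $\sum_{i\in S_v}q_i(x)x_i=c_v(x)\le1$. Also $\sum_{i\in S_v}q_i(x)/K\le1$. The weight arm, if present, adds at most $2$. Each target therefore contributes at most $4$. ■

### C. Proof of Lemma 2

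Both claims are trivial if $T_{t-1,i}=0$, and in particular if $t=1$. Otherwise drop the indices, and write $n=T_{t-1,i}$, $s=(\log t)/n$ and $d=|\hat\mu-\mu|$.

By Condition 1(a), each new observation of the arm is Bernoulli$(\mu)$ given the past. Its successive observations, padded with fresh draws after the last one, are therefore i.i.d. Apply Bernstein's inequality to each sample size $1,\dots,t-1$, choosing $u$ so that the bound equals $2t^{-3}$. By a union bound, outside an event of probability at most $2t^{-2}$,

$$
d^2\le\big(6\mu(1-\mu)+2d\big)s\le6\hat Vs+8ds.
$$

The second step holds because $z(1-z)$ is $1$-Lipschitz on $[0,1]$. Solving the quadratic gives $d\le\sqrt{6\hat Vs}+8s\le\rho$, so the arm is nice.

For (8), we may assume that the arm is nice, since otherwise $\delta=0$. As $\hat V\le\hat\mu\le\bar\mu$,

$$
\delta\le2\rho\le\sqrt{24\bar\mu s}+18s.
$$

Multiply by $\delta$, and use $ab\le(a^2+b^2)/2$ and $\delta\le\bar\mu$:

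$$
\delta^2\le\tfrac12\delta^2+12\bar\mu s+18\bar\mu s.
$$

Hence $\delta^2\le60\bar\mu s=60(\mu+\delta)s$. ■

### D. Proof of Lemma 3

Let $O_t$ be the event that the oracle succeeds in round $t$. Let $F_t$ be the number of arms that are not nice in that round. Rewards are nonnegative and $\Pr[O_t]\ge\beta$, so

$$
Reg(T)\le\sum_{t=1}^T\mathbb E\big[\mathbb I\{O_t\}\,\Delta_{S_t}\big].
$$

Suppose that $O_t$ holds and $\Delta_{S_t}>0$, and write $q_i=q_i(S_t;\mu)$. We apply (6), then the oracle's guarantee, then (6) again. In each use of (6), an arm that is not nice contributes at most $1$. Thus

$$
\alpha r(S^*;\mu)\le\alpha r(S^*;\bar\mu_t)+F_t\le r(S_t;\bar\mu_t)+F_t\le r(S_t;\mu)+\sum_iq_i\delta_{t,i}+2F_t.
$$

If $q_i>0$, then $p_i^{S_t}>0$ by Condition 1(b), so $i\in I$ and $\Delta_i^{\min}\le\Delta_{S_t}$. Hence (7) and (9) give

$$
\sum_{i\in I}q_i\theta_i\le\Delta_{S_t}/2.
$$

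Now use $\delta_{t,i}\le\theta_i+(\delta_{t,i}-\theta_i)_+$ and $q_i\le p_i^{S_t}$, and rearrange:

$$
\mathbb I\{O_t\}\,\Delta_{S_t}\le2\sum_{i\in I}p_i^{S_t}(\delta_{t,i}-\theta_i)_++4F_t. \tag{11}
$$

This also holds when the left side is zero.

Given the history before round $t$ and the action $S_t$, the value $\delta_{t,i}$ is fixed, and $i\in\tau_t$ has probability $p_i^{S_t}$. So under the expectation we may replace $p_i^{S_t}$ by $\mathbb I\{i\in\tau_t\}$. Finally, Lemma 2 gives

$$
4\sum_t\mathbb EF_t\le8m\sum_{t\ge1}t^{-2}\le14m.
$$

Summing (11) over $t$ proves (10). ■

### E. Extension to Condition (b′)

This subsection is not needed for Theorem 1. Condition 1(b) was used only to derive (11), so it suffices to derive (11) from (b′).

Suppose again that $O_t$ holds and $\Delta_{S_t}>0$. For every arm $i$, set

$$
\theta_i'=\frac{\Delta_{S_t}}{8|V|}\Big(\mu_i+\frac1K\Big),\qquad h_i=(\delta_{t,i}-\theta_i')_+.
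$$

The vector $x=\mu+h$ lies in $[0,1]^m$ and satisfies $x\ge\mu$. Every nice arm has $\bar\mu_{t,i}-x_i\le\theta_i'$. Lemma 1 at $x$, followed by (b′), gives

$$
r(S_t;\bar\mu_t)\le r(S_t;x)+\frac{\Delta_{S_t}}2+F_t\le r(S_t;\mu)+\sum_ip_i^{S_t}h_i+\frac{\Delta_{S_t}}2+F_t.
$$

If $p_i^{S_t}>0$, then $i\in I$ and $\theta_i\le\theta_i'$, so $h_i\le(\delta_{t,i}-\theta_i)_+$. Together with $\alpha r(S^*;\mu)\le r(S_t;\bar\mu_t)+F_t$, this yields (11). ■
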